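# LOCALIZED TRACE-PENALTY AND ORBITAL MINIMIZATION FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace-penalty minimization and orbital minimization compute an eigenspace without orthogonalization, so each column of the unknown can be confined to a ball of radius $R$. This makes the cost of a gradient step linear in the matrix dimension $n$, but it can create local minima. In 1995, Kim, Mauri and Galli reported that surplus columns let the iteration reach the ground state from an uninformed start. We prove a result of this kind for the linear eigenvalue problem, both for their functional and for the trace-penalty function.

The matrix is any real symmetric finite-range matrix on a $d$-dimensional lattice, with a known point in a spectral gap of relative size $\gamma$. Each box of side about $\ell$ receives an arbitrarily small fixed density of columns beyond its local eigenvalue count. Each column starts as a small Gaussian vector on its box. Take $\ell$ of order $(\log n)^{1/d}$ and $R$ of order $\ell\log(\ell/\epsilon)$, with constants depending on $\gamma$. Then, with high probability, the truncated gradient method with a constant step reaches spectral-norm error $\epsilon$ in $O(\gamma^{-1}\log(1/(\gamma\epsilon)))$ iterations, independently of $n$.

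For the trace-penalty function, a version with polynomial dependence on $1/\epsilon$ holds without a gap. The surplus cannot be dropped. In every dimension there are gapped matrices for which, without it, $J$ iterations are likely to succeed only if $R(J+\log n)$ is at least of order $n^{1/d}$.

**Key words.** eigenspace computation, penalty function, orbital minimization, linear scaling, gradient methods

**AMS subject classification.** 65F15, 65F50, 65K05, 90C26

## 1. Introduction.

Electronic structure calculations require the invariant subspace of the $k$ smallest eigenvalues of a sparse symmetric matrix $A\in\mathbb R^{n\times n}$, with $k$ proportional to $n$. For such problems, Wen, Yang, Liu and Zhang [17] proposed applying a gradient method to the trace-penalty function

$$f_\mu(X)=\tfrac12\operatorname{tr}(X^TAX)+\tfrac\mu4\|X^TX-I\|_F^2,\qquad X\in\mathbb R^{n\times p}.\tag{1.1}$$

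In their experiments $p$ exceeds the number of wanted eigenpairs by ten percent. The method trades most Rayleigh–Ritz steps for dense matrix products. These products parallelize well, but they cost $O(np^2)$ operations, which is cubic in $n$ here.

Since (1.1) has no orthogonality constraint, one can go further and require each column of $X$ to vanish outside a small region. A gradient step then costs $O(n)$ operations and needs only local communication. The same device underlies the orbital minimization methods of [13, 14], where it leads to slow convergence and to poor local minima.

Kim, Mauri and Galli [8] proposed minimizing

$$\operatorname{tr}\big[(2I-X^TX)\,X^T(A-\mu I)X\big]\tag{1.2}$$

with $p>k$ localized columns. From experiments and a model problem, they concluded that the ground state can then be reached without building any knowledge of it into the start. According to Goedecker's review [7], the surplus reduces the local minima but does not eliminate them. Later remedies change the algorithm or the constraints [6, 15, 16].

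Existing theory does not decide whether the original proposal works. The absence of spurious local minima [12, 17] and the global convergence of gradient methods for matrix factorization [3, 19] are known without support constraints. With general prescribed supports, two-factor approximation is NP-hard [10]. Decay estimates justify linear-scaling polynomial expansions of the spectral projector [2], and localized overcomplete frames exist for periodic operators [1]. Neither fact controls a nonlinear iteration that is truncated at every step. We know of no earlier theorem giving convergence of that iteration from a random start at a rate independent of the system size.

We prove such a theorem for both (1.1) and (1.2), for finite-range matrices with $\mu$ in a spectral gap (Theorem 3.1). Any positive density of surplus columns suffices, provided the surplus is present in every box of a partition. The start must be small and supported on these boxes, which must be much smaller than the localization regions. We assume no periodicity and add no localization step. For (1.1) we also treat matrices without a gap (Theorem 3.2). With $p=k$, in contrast, the method may have to pass information across a fixed fraction of the system, up to a logarithmic factor (Theorem 3.3).

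The proof does not try to exclude local minima. It shows that the untruncated iterates converge before they spread. The matrix $XX^T$ obeys a closed polynomial recursion. We prove that this recursion is stable under *nonsymmetric* perturbations, uniformly in $n$. Conjugation by exponential weights, as in the linear theory of Combes and Thomas [4], is such a perturbation, and it yields the decay of the iterates. The surplus columns are what make a random start stable.

Section 2 describes the model and the algorithm. The convergence results are in Section 3 and the cost is analyzed in Section 4. Section 5 concludes, and the proofs are collected in Appendix A.

## 2. Localized Minimization: Model and Algorithm.

Throughout, $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the Euclidean norm of a vector.

**2.1. The Two Objective Functions.** Let $\mu>0$ and $C=I-A/\mu$. Shifting $A$ and $\mu$ by the same amount rescales $C$, so we assume $\|C\|\le1$. Write $C=C_+-C_-$ for the splitting into positive and negative parts. Let $Q$ be the orthogonal projector onto the range of $C_+$, and let $k$ be its rank. This range is the eigenspace of $A$ below $\mu$.

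Put $P=XX^T$. Up to additive constants and positive factors, (1.1) and (1.2) are

$$F_1(X)=\tfrac14\|P-C\|_F^2,\qquad F_2(X)=\tfrac12\operatorname{tr}\big[C(I-P)^2\big].$$

Their gradients are $-S_i(C,P)X$, where

$$S_1(C,P)=C-P,\qquad S_2(C,P)=2C-CP-PC.$$

The target is $P_*=C_+$ for $F_1$ and $P_*=Q$ for $F_2$. We drop the subscript in statements that cover both cases.

A bound $\|XX^T-P_*\|\le\epsilon$ controls the eigenspace. Indeed, suppose a unit vector $u$ is spanned by eigenvectors of $P_*$ with eigenvalues at least $t>0$. Then $u=P_*v$ with $|v|\le1/t$, so $u$ is within $\epsilon/t$ of the range of $X$.

**2.2. The Truncated Gradient Method.** The *sites* are the points of $(\mathbb Z/L\mathbb Z)^d$, with the maximum distance. Each row index belongs to a site, and each column of $X$ has a site as its *center*. Every site carries between $1$ and $b$ row indices and at most $b$ centers. We assume that $C$ couples only sites at distance at most one. Finite-range matrices take this form after neighboring sites are grouped.

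Let $\Pi$ set to zero every entry whose row is farther than $R$ from the center of its column. The method is

$$X^{j+1}=X^j-\alpha\,\Pi\nabla F(X^j).\tag{2.1}$$

It is gradient descent on the subspace $\{X:\Pi X=X\}$.

**2.3. The Random Start.** Partition the sites into boxes with side lengths between $\ell$ and $2\ell$, and let $R\ge2\ell$. For a box $B$, let $C_B$ be the corresponding principal submatrix of $C$, and let $p_B$ be the number of centers in $B$. Fix $\gamma,\eta\in(0,1]$, and let $k_B$ be the number of eigenvalues of $C_B$ greater than $-\gamma$.

ASSUMPTION 2.1. *Every box satisfies $p_B\ge k_B+\eta\ell^d$.*

The matrix $C-\bigoplus_BC_B$ has rank at most $2dbL^d/\ell$. So if $C$ has no eigenvalue in $(-\gamma,\gamma)$, the assumption can be met with

$$p\le k+(\eta+O(1/\ell))L^d.$$

Without a gap, $k$ is replaced here by the number of eigenvalues above $-\gamma$. If $C$ is periodic and the boxes are translates of one another by periods, all boxes can receive the same number of columns.

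Let $m=b(2\ell)^d$. Let $\Gamma=\bigoplus_B\Gamma_B$ have independent $N(0,1/(9m))$ entries wherever the row and the center lie in the same box, and zeros elsewhere. For an amplitude $s\in(0,1]$, we start from

$$X^0=s\,\Gamma.\tag{2.2}$$

LEMMA 2.2. *There are $c_0\in(0,1)$ and $K_0\ge2$, depending only on $d,b,\eta$, with the following property. Let Assumption 2.1 hold with $\ell\ge K_0/\gamma$, and put $\sigma=c_0\gamma$. Each box has a test, involving only $C_B$ and $\Gamma_B$, that fails with probability at most $2e^{-c_0\ell^d}$. If all the tests pass, then*

$$\|\Gamma\|\le1,\qquad \Gamma\Gamma^T+C_-\succeq\sigma I.\tag{2.3}$$

*In particular, (2.3) has probability at least $1-2ne^{-c_0\ell^d}$.*

Appendix A.1 contains the proof.

## 3. Convergence Analysis.

**3.1. Matrices with a Gap.** Our main result applies to both objective functions.

THEOREM 3.1. *There are absolute constants $c_1,K_1>0$ with the following property. Under the hypotheses of Lemma 2.2, suppose that $C$ has no eigenvalue in $(-\gamma,\gamma)$. Let*

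$$0<s\le c_1\gamma^2\sqrt\sigma,\qquad 0<\alpha\le1/300.$$

*There is $K=K(d,b,\gamma,s)$ such that, on the event (2.3) and for $R\ge K\ell\log\ell$, the iterates (2.1)–(2.2) for either $F_1$ or $F_2$ satisfy*

$$\|X^j(X^j)^T-P_*\|\le s^{-K_1}e^{-\alpha\gamma j/2}+e^{-R/(K\ell)}\tag{3.1}$$

*whenever $\alpha j\le R/(K\ell)$. If $R\ge K\ell\log n$, then (3.1) holds for all $j\ge0$.*

The proof is in Appendix A.5. With the largest permitted $s$ and $\alpha$, the first term falls below $\epsilon$ after $O(\gamma^{-1}\log(1/(\gamma\epsilon)))$ steps. When $\|C\|=1$ and $\mu$ is in the middle of the gap, $\gamma^{-1}$ has the order of the restricted condition number of the untruncated model [17, Lemma 2.3].

The last assertion of the theorem also covers every limit point of the iteration. Thus, for $R\ge K\ell\log n$, any local minimizer reached from a start satisfying (2.3) has error at most $e^{-R/(K\ell)}$.

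**3.2. Matrices without a Gap.** For the trace-penalty function, the gap can be dropped at the price of a slower rate. Now $\gamma$ is only the margin in Assumption 2.1.

THEOREM 3.2. *Under the hypotheses of Lemma 2.2, take $F=F_1$ and $s=1$. Let $0<\epsilon<1$ and $T=2/(\sigma\epsilon)$. There are an absolute constant $c_2>0$ and a constant $K=K(d,b)$ such that the choices*

$$\alpha=c_2T^{-5},\qquad J=\lceil T/\alpha\rceil,\qquad R\ge KT^6\ell\log\ell$$

*give $\|X^J(X^J)^T-C_+\|\le\epsilon$ on the event (2.3).*

This is also proved in Appendix A.5. We have not optimized the exponents.

**3.3. The Surplus Is Necessary.** Let $L\ge3$ be odd, and give each site $z$ two indices, $(z,-)$ and $(z,+)$. Let $z'$ be the next site after $z$ in the first coordinate direction. Define

$$q_z=\frac{e_{(z,+)}+e_{(z',-)}}{\sqrt2},\qquad Q=\sum_zq_zq_z^T,\qquad C=2Q-I.\tag{3.2}$$

Here $\gamma=1$, $k=L^d$, and $P_*=Q$ for both objective functions. Let the boxes form a grid of cubes whose side $\ell$ divides $L$. Then $k_B\le\ell^d+\ell^{d-1}$. Hence, for large $\ell$, Theorem 3.1 applies at any fixed density of centers greater than one. At density one the behavior is different.

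THEOREM 3.3. *For the matrix (3.2), place one center at each site, so that $p=k$. There is $c=c(d)>0$ such that, for either objective function, any $s$ and $\alpha$, any $R\ge2\ell$ and any $J\ge0$,*

$$\Pr\Big\{\|X^J(X^J)^T-Q\|\le\tfrac12\Big\}\le4\exp\Big(-\frac{cL}{R(J+\log L)}\Big).$$

Exact localized solutions exist in this example, since every column can take the bond on its right, or every column the bond on its left. The difficulty is that distant parts of the system must agree on the net displacement. The proof, in Appendix A.6, uses Kitaev's flow of a banded unitary matrix [9, Appendix C]. It is similar in spirit to locality lower bounds in distributed computing [11].

**3.4. Stability Implies Locality.** Theorems 3.1 and 3.2 rest on one principle. Let $Y^j$ be the iterates without truncation, with $Y^0=X^0$, and put $P^j=Y^j(Y^j)^T$. Then

$$P^{j+1}=\Phi_C(P^j),\qquad \Phi_C(P)=\big(I+\alpha S(C,P)\big)P\big(I+\alpha S(C,P)\big).\tag{3.3}$$

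This formula contains no transposes. It therefore makes sense for arbitrary square matrices and commutes with similarity transformations.

Let $0<\delta\le1$. Consider all matrices $\tilde C$ and $\tilde P^0$, symmetric or not, with $\|\tilde C-C\|\le\delta$ and $\|\tilde P^0-P^0\|\le\delta$. We call the start *$(\delta,J)$-stable* if the iterates $\tilde P^{j+1}=\Phi_{\tilde C}(\tilde P^j)$ always satisfy $\|\tilde P^j\|\le4$ for $j\le J$.

PROPOSITION 3.4. *There is $K_2=K_2(d,b)$ with the following property. Let $\alpha\le1$, and let $X^0$ be block diagonal with respect to the boxes, with $\|X^0\|\le1$. Suppose that the start is $(\delta,J)$-stable and that*

$$\varepsilon:=K_2R^{2d}\exp\Big(K_2\alpha J-\frac{\delta R}{K_2\ell}\Big)\le1.$$

*Then $\|X^j(X^j)^T-P^j\|\le\varepsilon$ for all $j\le J$.*

The next two lemmas establish stability. They make no use of the geometry.

LEMMA 3.5. *Let (2.3) hold, and let $C$, $s$ and $\alpha$ be as in Theorem 3.1. For both objective functions,*

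$$\|P^j-P_*\|\le s^{-K_1}e^{-\alpha\gamma j/2}\qquad(j\ge0).$$

*Moreover, there is $\delta=\delta(\gamma,s)>0$ such that the start is $(\delta,J)$-stable for every $J$.*

LEMMA 3.6. *Let (2.3) hold, and let $F$, $s$, $T$, $\alpha$ and $J$ be as in Theorem 3.2. Then the start is $(\alpha,J)$-stable and $\|P^J-C_+\|\le\epsilon/2$.*

These three statements are proved in Appendices A.2–A.4.

## 4. Cost Analysis and Comparison.

A localized column has $O(R^d)$ entries and overlaps $O(R^d)$ other columns. One step of (2.1) therefore costs $O(nR^{2d})$ operations. We now fix $d,b,\eta,\gamma$, assume the gap, and use the largest $s$ and $\alpha$ allowed in Theorem 3.1. For $0<\epsilon<1/2$, accuracy $\epsilon$ needs

$$J=O(\log(1/\epsilon)),\qquad R=O(\ell\log(\ell/\epsilon)).$$

There are two ways to choose $\ell$. In both, Assumption 2.1 is required for the chosen boxes.

1. *Unchecked start.* Take $\ell$ to be a large multiple of $(\log n)^{1/d}$. The method succeeds with probability at least $1-1/n$. It uses $O\big(n\log^2n\,\log^{2d+1}(\epsilon^{-1}\log n)\big)$ operations.

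2. *Checked start.* Take $\ell$ to be a large constant, and redraw each $\Gamma_B$ until it passes its test. The tests involve matrices of bounded size, so their expected total cost is $O(n)$. Success is then certain and $R=O(\log(1/\epsilon))$. The iteration uses $O(n\log^{2d+1}(1/\epsilon))$ operations.

For comparison, a single dense step for (1.1) costs order $n^3$ when $k$ is proportional to $n$. Polynomial expansion of $Q$ also scales linearly [2], and we do not claim a smaller operation count than it achieves. It produces an $n\times n$ matrix, whereas (2.1) produces a factor with slightly more than $k$ columns.

## 5. Conclusion.

For gapped finite-range matrices, any positive local density of surplus columns makes truncated trace-penalty and Kim–Mauri–Galli minimization succeed from a small localized random start. The iteration count does not depend on the system size. Example (3.2) shows that the statement fails at zero surplus.

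The results concern a fixed matrix, a given $\mu$, fixed step sizes and exact arithmetic. They do not cover self-consistent Hamiltonians, Barzilai–Borwein steps, or starts that fill the whole localization region. In Theorem 3.1, our bound on $K$ is exponential in $\gamma^{-1}\log(1/s)$. This affects the required radius but not the iteration count, and finding the correct dependence remains open.

## Appendix A. Proofs of technical results.

**A.1. Proof of Lemma 2.2.** We use two classical facts.

- For a standard Gaussian $u\times v$ matrix with $u\ge v$, each of the events $\sigma_{\max}>\sqrt u+\sqrt v+t$ and $\sigma_{\min}<\sqrt u-\sqrt v-t$ has probability at most $e^{-t^2/2}$ [5, Theorem II.13].
- By Jackson's theorem, an $M$-Lipschitz function on $[-1,1]$ is uniformly within $O(M/w)$ of a polynomial of degree $w$.

Put $\tau=\eta/(24\cdot2^db)$. Let $\chi$ equal $0$ on $(-\infty,-\gamma]$ and $1$ on $[0,\infty)$, and be linear in between. Choose a polynomial $g$ of degree $w=O(1/(\gamma\tau))$ with $|g-\chi|\le\tau/8$ on $[-1,1]$.

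For a box $B$, let $\mathcal L_B$ be spanned by two families. The first consists of the $k_B$ eigenvectors of $C_B$ with eigenvalues above $-\gamma$. The second consists of the coordinate vectors in $B$ within distance $w$ of the complement of $B$. If $K_0$ is large enough, then

$$\dim\mathcal L_B\le k_B+2dwb(2\ell)^{d-1}\le p_B-\eta\ell^d/2.$$

Since $p_B\le m$, it follows that $\sqrt{p_B}-\sqrt{\dim\mathcal L_B}\ge\eta\ell^d/(4\sqrt m)$. The test for $B$ is

$$\|\Gamma_B\|\le1\quad\text{and}\quad|\Gamma_B^Tx|\ge\tau|x|\ \text{ for all }x\in\mathcal L_B.$$

The Gaussian bounds with $t=\sqrt m$ and $t=\eta\ell^d/(8\sqrt m)$ give the stated failure probability.

Suppose that all tests pass. Split a vector as $u=x+v$, with $x\in\bigoplus_B\mathcal L_B$ and $v$ orthogonal to that space. Each piece $v_B$ is supported farther than $w$ from the complement of $B$, so $g(C)v_B=g(C_B)v_B$. Also $\chi(C_B)v_B=0$. Hence $|g(C)v|\le\tau|v|/8$, and so $|\chi(C)v|\le\tau|v|/4$.

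Put $h^2=u^TC_-u/\gamma$. Since $(I-\chi(C))^2\preceq C_-/\gamma$,

$$|v|^2=v^T\chi(C)u+v^T(I-\chi(C))u\le|v|\,(\tau|u|/4+h).$$

The tests give $\tau|x|\le|\Gamma^Tx|\le|\Gamma^Tu|+|v|$. Therefore

$$\tau|u|\le|\Gamma^Tu|+2|v|\le|\Gamma^Tu|+\tau|u|/2+2h.$$

By the Cauchy–Schwarz inequality, $\tau^2|u|^2\le20(|\Gamma^Tu|^2+h^2)$. This proves (2.3) for any $c_0\le\tau^2/20$. ∎

**A.2. Proof of Proposition 3.4.** In this proof $K$ denotes constants depending only on $d$ and $b$. We may assume $R\le L$, since otherwise nothing is truncated.

*Step 1: decay of the untruncated iterates.* Fix a column $a$, and let $r_{ia}$ be the distance from row $i$ to its center. Put $D=\operatorname{diag}(e^{\beta r_{ia}})$. Each row and column of $C$ has at most $3^db$ nonzero entries, so

$$\|DCD^{-1}-C\|\le3^db(e^\beta-1).$$

The matrix $P^0$ is block diagonal, and $D$ varies by a factor of at most $e^{2\beta\ell}$ on a box. Thus

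$$\|DP^0D^{-1}-P^0\|\le2(e^{2\beta\ell}-1).$$

Choose $\beta=\delta/(K\ell)$ so that both bounds are at most $\delta$.

By (3.3), the matrices $\tilde P^j=DP^jD^{-1}$ are the iterates of $\Phi_{\tilde C}$ with $\tilde C=DCD^{-1}$. Stability gives $\|\tilde P^j\|\le4$ for $j\le J$. The $a$th column $y^j$ of $Y^j$ satisfies

$$Dy^{j+1}=\big(I+\alpha S(\tilde C,\tilde P^j)\big)Dy^j,\qquad \|S(\tilde C,\tilde P^j)\|\le20,\qquad|Dy^0|\le2.$$

Hence $|Y^j_{ia}|\le2e^{20\alpha j-\beta r_{ia}}$ for all $i$ and $a$.

For large $K_2$, the hypothesis $\varepsilon\le1$ implies $\beta R\ge1$. The spectral norm is at most the larger of the maximal absolute row and column sums, so

$$\|Y^j-\Pi Y^j\|\le Ke^{20\alpha J}\sum_{r>R}r^{d-1}e^{-\beta r}\le KR^de^{20\alpha J-\beta R}=:\xi.\tag{A.1}$$

*Step 2: a norm adapted to truncation.* The map $\Pi$ need not contract the spectral norm. Let $I_z$ select the columns centered within distance $R$ of the site $z$, and define

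$$\|W\|_*=\max_z\|WI_z\|_F.$$

Then $\|\Pi W\|_*\le\|W\|_*\le KR^{d/2}\|W\|$.

If $W=\Pi W$, we also have $\|W\|\le K\|W\|_*$. To see this, group the columns by boxes with sides between $R$ and $2R$. Each group has norm at most $\|W\|_*$, and each row meets at most $K$ groups.

Now let $X=\Pi X$ and $X'=\Pi X'$ have norms at most $3$, and put $E=X-X'$. The difference $\nabla F(X)-\nabla F(X')$ is a sum of boundedly many products. Each contains one factor $E$ or $E^T$, and its other factors are among $C$, $X$, $X'$ and their transposes. After right multiplication by $I_z$, only the columns of $E$ centered within $4R$ of $z$ contribute. These columns have Frobenius norm at most $K\|E\|_*$. Therefore

$$\|\nabla F(X)-\nabla F(X')\|_*\le K\|X-X'\|_*.\tag{A.2}$$

*Step 3: comparison.* Let $E^j=X^j-\Pi Y^j$. Then $E^0=0$ and

$$E^{j+1}=E^j-\alpha\Pi\big[\nabla F(X^j)-\nabla F(\Pi Y^j)\big]-\alpha\Pi\big[\nabla F(\Pi Y^j)-\nabla F(Y^j)\big].$$

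Stability gives $\|Y^j\|\le2$. As long as $X^j$ and $\Pi Y^j$ have norms at most $3$, (A.1) and (A.2) yield

$$\|E^{j+1}\|_*\le(1+K\alpha)\|E^j\|_*+K\alpha R^{d/2}\xi.$$

Consequently $\|X^j-Y^j\|\le KR^{d/2}e^{K\alpha J}\xi$. For large $K_2$, this bound and $\xi$ are at most $\varepsilon/5$, so the norm bounds persist by induction. Finally, $\|X^j(X^j)^T-P^j\|\le5\|X^j-Y^j\|\le\varepsilon$. ∎

**A.3. Proof of Lemma 3.5.** In this proof $K$ and all implied constants are absolute. In an eigenbasis, write

$$C=\operatorname{diag}(C_1,-C_2),\qquad\gamma I\preceq C_1,C_2\preceq I.$$

*Step 1: an attracting ball.* Let $[\![\Delta]\!]$ be the largest spectral norm of the four blocks of $\Delta$, so that $[\![\Delta]\!]\le\|\Delta\|\le2[\![\Delta]\!]$. The matrix $P_*$ is a fixed point of $\Phi_C$. Put $\theta=\alpha$ for $F_1$ and $\theta=2\alpha$ for $F_2$. Direct differentiation shows that the derivative of $\Phi_C$ at $P_*$ acts by

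$$\begin{aligned}
\Delta_{11}&\mapsto\Delta_{11}-\theta(C_1\Delta_{11}+\Delta_{11}C_1),&\Delta_{12}&\mapsto\Delta_{12}-\alpha(C_1\Delta_{12}+\Delta_{12}C_2),\\
\Delta_{21}&\mapsto\Delta_{21}-\alpha(C_2\Delta_{21}+\Delta_{21}C_1),&\Delta_{22}&\mapsto(I-\theta C_2)\Delta_{22}(I-\theta C_2).
\end{aligned}$$

Each map has norm at most $1-\alpha\gamma$. For example, the first is $(\frac12I-\theta C_1)\Delta_{11}+\Delta_{11}(\frac12I-\theta C_1)$. So for arbitrary $\Delta$ and $\tilde C-C$ of norm at most one,

$$[\![\Phi_{\tilde C}(P_*+\Delta)-P_*]\!]\le(1-\alpha\gamma)[\![\Delta]\!]+K\alpha\big([\![\Delta]\!]^2+\|\tilde C-C\|\big),$$

where $K\ge1$. Set $r_0=1/(2K)$ and $\mathcal B=\{P:[\![P-P_*]\!]\le r_0\gamma\}$. The ball $\mathcal B$ is invariant under $\Phi_{\tilde C}$ whenever $\|\tilde C-C\|\le r_0^2\gamma^2$. On $\mathcal B$, the map $\Phi_C$ reduces $[\![P-P_*]\!]$ by the factor $1-\alpha\gamma/2$.

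Steps 2 and 3 show that $P^j$ enters $\mathcal B$ at an index

$$j_0\le K(\alpha\gamma)^{-1}\log(1/s),\tag{A.3}$$

and that $\|P^j\|\le4/3$ until then. As in [3, 19], we separate the wanted and unwanted rows.

Write $Y=\binom UZ$, $W=UU^T$ and $G=Y^TY$, and mark the next iterate by $+$. By (2.3), initially $s^2\sigma I\preceq W\preceq s^2I$ and $\|Z\|\le s$. Define

$$\hat U=(I+\alpha S)U,\qquad S=S(C_1,W),\qquad\hat W=\hat U\hat U^T.$$

The matrix $\hat W$ has the same eigenvalues as $\Xi=W^{1/2}(I+\alpha S)^2W^{1/2}$.

We need one inequality. Let $N,H\succeq0$, $\|H\|\le2$ and $|t|\le2\alpha$. Expanding $(\frac12I-2tH)N(\frac12I-2tH)\succeq0$ gives

$$t(NH+HN)\preceq\tfrac14N+32\alpha^2\|N\|H.\tag{A.4}$$

*Step 2: the function $F_1$.* We have

$$Y^+=Y(I-\alpha G)+\alpha CY,\qquad Z^+=(\tfrac12I-\alpha C_2)Z+Z(\tfrac12I-\alpha G).$$

Since $t(1-\alpha t^2)\le1-\alpha$ on $[0,1]$, the bounds $\|Y\|\le1$ and $\|Z\|\le s$ persist. Also $U^+=\hat U-\alpha UZ^TZ$, so $\|U^+-\hat U\|\le\alpha s^2$.

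Suppose $W\succeq xI$ with $s^2\sigma\le x\le\gamma/2$. Then

$$\Xi\succeq W+2\alpha(\gamma W-W^2)\succeq(1+\alpha\gamma)xI.$$

For small $c_1$ we have $s^2\le\gamma\sqrt x/5$. Comparing the singular values of $U^+$ and $\hat U$ then gives $W^+\succeq(1+\alpha\gamma/2)xI$. Thus $W\succeq\frac\gamma2I$ after $O((\alpha\gamma)^{-1}\log(1/s))$ steps, and this bound persists.

From then on, let $e=\|S\|\le1$, where $S=C_1-W$. We have

$$C_1-\hat W=S(\tfrac12I-\alpha W)+(\tfrac12I-\alpha W)S-\alpha^2SWS\preceq(1-\alpha\gamma)eI.$$

For a lower bound, put $N=S+eI$. Then $0\preceq N\preceq2eI$ and $SWS\preceq4N+2eW$. By (A.4),

$$C_1-\hat W+eI=N+2\alpha eW-\alpha(NW+WN)-\alpha^2SWS\succeq\alpha eW.$$

Hence $\|C_1-W^+\|\le(1-\alpha\gamma/2)e+3\alpha s^2$. For small $c_1$, both $6s^2/\gamma$ and $s$ are at most $r_0\gamma/2$. This proves (A.3) for $F_1$.

*Step 3: the function $F_2$.* Divide the eigenvalues of $C_2$ into at most $4/\gamma$ groups, each contained in an interval $[h,4h/3]$ with $h\ge\gamma$. Let $Z_h$ be the corresponding row blocks of $Z$. Define

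$$e_0=1-s^2\sigma,\qquad e_{j+1}=e_j-\alpha\gamma e_j(1-e_j).$$

Let $j_0$ be the first index with $e_j\le r_0\gamma$. It satisfies (A.3). We prove by induction, for $j\le j_0$ and $e=e_j$, that

$$(1-e)I\preceq W\preceq(1+e/4)I,\qquad\|Z_h\|\le s\ \text{ for all }h.\tag{A.5}$$

Assume (A.5) for some $j<j_0$. Then $\|Z\|^2\le\zeta:=4s^2/\gamma\le\gamma/12$, and so $\|G\|\le4/3$. With $C_2$ restricted to one group,

$$Z_h^+=(\tfrac12I-2\alpha C_2)Z_h+Z_h(\tfrac12I-\alpha U^TC_1U)+\alpha C_2Z_hG+\alpha Z_hZ^TC_2Z.$$

Therefore $\|Z_h^+\|\le(1-2\alpha h+\frac{16}9\alpha h+\alpha\zeta)\|Z_h\|\le s$. For the wanted rows,

$$\|U^+-\hat U\|=\alpha\|UZ^TC_2Z-C_1UZ^TZ\|\le3\alpha\zeta.$$

Put $H=W^{1/2}C_1W^{1/2}$, so that $\gamma W\preceq H\preceq\frac54I$. Then

$$\Xi=W+2\alpha\big[H(I-W)+(I-W)H\big]+\alpha^2W^{1/2}S^2W^{1/2}.$$

For a lower bound, take $N=W-(1-e)I$, for which $0\preceq N\preceq2eI$. By (A.4),

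$$\Xi\succeq(1-e)I+\tfrac34N+(4-64\alpha)\alpha eH\succeq(1-e)(1+3\alpha\gamma e)I.$$

For an upper bound, take instead $N=(1+e/4)I-W$, which again satisfies $0\preceq N\preceq2eI$. Now $S=C_1N+(N-\frac e2I)C_1$, so $S^2\preceq4N+8eC_1$. Since $N$ commutes with $W$, it follows that $W^{1/2}S^2W^{1/2}\preceq5N+8eH$. Using (A.4), $\alpha\le1/300$ and $N+W\succeq I$, we get

$$\Xi\preceq(1+\tfrac e4)I-(\tfrac34-5\alpha^2)N-(1-72\alpha)\alpha eH\preceq\big(1+\tfrac e4-\tfrac34\alpha\gamma e\big)I.$$

So the singular values of $\hat U$ lie in $[\sqrt{1-e_{j+1}},\sqrt{1+e_{j+1}/4}\,]$, at distance at least $\alpha\gamma e\sqrt{1-e}/5$ from both ends. Since $r_0\gamma<e\le e_0$ and $s\le r_0\gamma$, we have $e\sqrt{1-e}\ge s\sqrt\sigma/2$. On the other hand, $3\alpha\zeta\le12c_1\alpha\gamma s\sqrt\sigma$. For $c_1\le1/120$ the margin absorbs this perturbation, which proves (A.5) at step $j+1$.

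At $j_0$ we have $\|W-I\|\le r_0\gamma$. The other blocks of $P^{j_0}-Q$ have norms at most $2\sqrt\zeta\le r_0\gamma$. Thus $P^{j_0}\in\mathcal B$.

*Step 4: conclusion.* By Step 1, $\|P^j-P_*\|\le2e^{-\alpha\gamma(j-j_0)/2}$ for all $j\ge0$. Together with (A.3), this gives the stated rate.

Let $j_1=j_0+\lceil2/(\alpha\gamma)\rceil$, so that $[\![P^{j_1}-P_*]\!]\le r_0\gamma/2$. As long as $\|\tilde P^j\|\le4$,

$$\|\tilde P^{j+1}-P^{j+1}\|\le(1+K\alpha)\|\tilde P^j-P^j\|+K\alpha\delta,$$

and hence $\|\tilde P^j-P^j\|\le2\delta e^{K\alpha j}$. The product $\alpha j_1$ is bounded in terms of $\gamma$ and $s$. We may therefore choose $\delta(\gamma,s)\le r_0^2\gamma^2$ with $2\delta e^{K\alpha j_1}\le r_0\gamma/2$. The perturbed iterates then have norm at most $4$ up to step $j_1$, and they lie in $\mathcal B$ from that step on. ∎

**A.4. Proof of Lemma 3.6.** Implied constants are absolute. We use the linearization of a Riccati equation by inversion, familiar from Oja's flow [18]. Let $H=C_++C_-$. For any square matrix $P$, the matrix $V=P+C_-$ satisfies

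$$CP+PC-2P^2=HV+VH-2V^2.\tag{A.6}$$

Let $\Theta(0)=(P^0+C_-)^{-1}$, which lies between $\frac12I$ and $\sigma^{-1}I$ by (2.3). The solution of $\Theta'=2I-H\Theta-\Theta H$ is

$$\Theta(t)=e^{-tH}\Theta(0)e^{-tH}+2\int_0^te^{-2uH}\,du.$$

Since $0\preceq H\preceq I$, we have $\frac12I\preceq\Theta(t)\preceq5TI$ for $t\le2T$.

For $0<h\le1$, and by continuity at $h=0$,

$$\Big(\frac{1-e^{-2th}}h\Big)^{-1}\le h+\frac1{2t},\qquad\Big(\frac{e^{-2th}}\sigma+\frac{1-e^{-2th}}h\Big)^{-1}\ge h-\frac{h^2e^{-2th}}\sigma\ge h-\frac1{2\sigma t}.$$

Inversion reverses the semidefinite order, so

$$\|\Theta(t)^{-1}-H\|\le1/(2\sigma t).\tag{A.7}$$

Now take a perturbed sequence with $\delta=\alpha$, and put $V^j=\tilde P^j+C_-$. We show by induction, for $j\le J$, that $V^j$ has an inverse $\Theta^j$ with

$$d_j:=\|\Theta^j-\Theta(\alpha j)\|\le\epsilon/24.$$

Initially $d_0=O(\alpha T^2)$. The induction hypothesis gives $\|V^j\|\le3$, $\|\tilde P^j\|\le4$ and $\|\Theta^j\|\le6T$. By (3.3) and (A.6),

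$$V^{j+1}=V^j+\alpha\big(HV^j+V^jH-2(V^j)^2\big)+O(\alpha^2).$$

Since $\alpha T\le c_2$, a Neumann series shows that $V^{j+1}$ is invertible and

$$\Theta^{j+1}=(I-\alpha H)\Theta^j(I-\alpha H)+2\alpha I+O(\alpha^2T^3).$$

By Taylor's formula, the sequence $\Theta(\alpha j)$ satisfies the same relation. Thus $d_{j+1}\le d_j+O(\alpha^2T^3)$. Summing over at most $2T/\alpha$ steps gives $d_{j+1}=O(\alpha T^4)=O(c_2/T)$. For small $c_2$ this is at most $\epsilon/24$, which closes the induction and proves stability.

Finally, $\|V^J-\Theta(\alpha J)^{-1}\|\le6d_J\le\epsilon/4$, and (A.7) contributes at most $\epsilon/4$. Since $V^J-H=\tilde P^J-C_+$, the error bound follows. ∎

**A.5. Proofs of Theorems 3.1 and 3.2.** For Theorem 3.1, take $\delta$ from Lemma 3.5 and set

$$x=\frac{\delta R}{K_2\ell},\qquad J=\Big\lfloor\frac x{4K_2\alpha}\Big\rfloor.$$

If $R\ge K\ell\log\ell$ with $K$ large, then $K_2R^{2d}\le e^{x/4}$. So Proposition 3.4 applies with $\varepsilon\le e^{-x/2}$. Together with Lemma 3.5, this proves (3.1) for $j\le J$, which includes the stated range once $K$ is enlarged. It also shows that the error at step $J$ is at most $e^{-cR/\ell}$, for some $c=c(d,b,\gamma,s)>0$.

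For later steps, write $\Delta=XX^T-P_*$, and let $F_*$ be the value of $F$ when $\Delta=0$. Then

$$F_1-F_*=\tfrac14\|\Delta\|_F^2+\tfrac12\operatorname{tr}(C_-P),\qquad F_2-F_*=\tfrac12\operatorname{tr}(C_+\Delta^2)+\tfrac12\operatorname{tr}\big(C_-(2P-P^2)\big).$$

Consider the convex set $\mathcal X=\{X:\|X\|^2\le3/2\}$. On it we have $2P-P^2\succeq P^2/3$. Also $\operatorname{tr}(C_-P^2)=\operatorname{tr}(C_-\Delta^2)$, and $SPS$ vanishes at $P=P_*$. So on $\mathcal X$, with an absolute constant $K'$,

$$\tfrac\gamma6\|\Delta\|_F^2\le F-F_*\le K'n\|\Delta\|,\qquad\|\nabla F\|_F^2=\operatorname{tr}(SPS)\le K'n\|\Delta\|.\tag{A.8}$$

Moreover, $\nabla F$ is $11$-Lipschitz on $\mathcal X$ in the Frobenius norm.

Let $R\ge K\ell\log n$ with $K$ large. We claim that, for all $j\ge J$,

$$F(X^j)\le F(X^J),\qquad\|\Delta^j\|\le e^{-cR/(4\ell)}.$$

If this holds at step $j$, the last bound in (A.8) shows that $X^j$ and $X^{j+1}$ both lie in $\mathcal X$. Since $\alpha\le1/11$, the step does not increase $F$. The first two bounds in (A.8) now give

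$$\|\Delta^{j+1}\|^2\le6K'n\gamma^{-1}e^{-cR/\ell}\le e^{-cR/(2\ell)}.$$

This proves the claim and Theorem 3.1.

For Theorem 3.2, apply Proposition 3.4 with $\delta=\alpha$, as Lemma 3.6 permits. Here $\alpha J\le2T$, and $x=\alpha R/(K_2\ell)$ is at least $(c_2K/K_2)\,T\log\ell$. Since $R=K_2\ell xT^5/c_2$, a large $K$ gives $\varepsilon\le e^{-x/2}\le\epsilon/2$. Adding the error from Lemma 3.6 completes the proof. ∎

**A.6. Proof of Theorem 3.3.** Let $\mathcal A$ be the event in the theorem. Let $M$ be the $k\times k$ matrix with entries $M_{za}=q_z^Tx_a$, where $x_a$ is a column of $X^J$. Give row $z$ the *position* $z_1+\frac12$, and give column $a$ the first coordinate of its center. A nonzero entry of $M$ joins positions at distance at most $R+1$.

On $\mathcal A$ we have $\|MM^T-I\|\le\frac12$. Let $g$ be the Taylor polynomial of $t^{-1/2}$ at $t=1$, of degree $w=\lceil\log_2(400k)\rceil$. For every outcome, define $O=g(MM^T)M$. Its nonzero entries join positions at distance at most $\rho=(2w+1)(R+1)$. The Taylor error on $[\frac12,\frac32]$ is at most $2^{-w}$. Because $O$ is square, on $\mathcal A$ we get

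$$\|OO^T-I\|=\|O^TO-I\|\le\xi:=1/(100k).\tag{A.9}$$

Call a half-integer position $t$ a *cut* if it separates two layers of cubes. Near $t$, let $\theta$ be $0$ to the left of $t$, $\frac12$ at $t$, and $1$ to the right. Define

$$\phi_t=\sum_{z,a}\big(\theta(z)-\theta(a)\big)O_{za}^2,$$

where the sum is over rows and columns positioned within $\rho$ of $t$.

*Symmetry and independence.* Reflect the first coordinate about $t$ and exchange the labels $+$ and $-$. This preserves $C$, $\Pi$ and the law of $X^0$, and it changes the sign of $\phi_t$. So $\phi_t$ has a symmetric distribution.

One step of (2.1) couples only columns whose centers are within $2R+1$ of each other. Hence $\phi_t$ depends only on the initial columns positioned within $K(d)R(J+\log L)$ of $t$. The initial columns are independent, and $\ell\le R$. We can therefore choose

$$N=\Big\lfloor\frac{c'L}{R(J+\log L)}\Big\rfloor$$

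cuts, with $c'=c'(d)>0$, that are more than $20\rho$ apart and whose variables $\phi_t$ are independent. We may assume $N\ge2$, since otherwise the theorem is trivial with $c=c'\log2$.

*On $\mathcal A$, the variables nearly agree.* For two chosen cuts $t$ and $t'$, let $\vartheta$ be the indicator of the arc from $t$ to $t'$, with value $\frac12$ at its ends. Then

$$\phi_t-\phi_{t'}=\sum_z\vartheta(z)(OO^T)_{zz}-\sum_a\vartheta(a)(O^TO)_{aa}.$$

The row weights and the column weights have the same total. By (A.9), $|\phi_t-\phi_{t'}|\le2k\xi=0.02$.

*On $\mathcal A$, each variable is nearly a half-integer.* Let $I'$ project onto the columns positioned in $(t,t+10\rho)$, and put $H=OI'O^T$. By (A.9), $\|H^2-H\|\le2\xi$. Let $\mathcal R$ be the set of rows positioned within $5\rho$ of $t$.

A nonzero entry of $H$ joining $\mathcal R$ to its complement has its $\mathcal R$-index positioned in $(t+3\rho,t+5\rho]$. Such rows of $O$ are supported in the columns selected by $I'$. So the nonzero rows of this off-diagonal block agree with those of the same block of $OO^T-I$, and the block has norm at most $\xi$.

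The principal submatrix $H_{\mathcal R}$ therefore satisfies $\|H_{\mathcal R}^2-H_{\mathcal R}\|\le3\xi$. Each of its eigenvalues is within $6\xi$ of $0$ or $1$, so its trace is within $0.06$ of an integer. On the other hand,

$$\operatorname{tr}H_{\mathcal R}+\phi_t=\sum_{z\in\mathcal R}\theta(z)(OO^T)_{zz},$$

which is within $0.01$ of $(5\rho+\frac12)L^{d-1}$. Since $L$ is odd, $\phi_t$ is within $0.07$ of $\mathbb Z+\frac12$.

Thus, on $\mathcal A$, the $N$ chosen variables are all positive or all negative. They are independent and symmetric, so $\Pr(\mathcal A)\le2^{1-N}$. This gives the stated bound with $c=c'\log2$. ∎
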